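# Multicriteria Network Design without the Weighted Sum Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted sum method turns an $\alpha$-approximation algorithm into an approximate Pareto curve for $k$ objectives, but the guarantee deteriorates to $k\alpha$. We show that this loss can be avoided for central problems of network design. For all fixed $k$, $r$, and $\epsilon>0$, we compute in deterministic polynomial time a $(2+\epsilon)$-approximate Pareto curve for survivable network design with connectivity requirements at most $r$. Up to $\epsilon$, this is Jain's guarantee for a single objective. The best previous guarantee was $k$, which is also the integrality gap of the natural linear program. For Steiner trees, we obtain $\ln 4+\epsilon$ in every objective.

Our main tool applies to every weakly supermodular requirement function. It rounds a fractional solution with a factor of $2+\epsilon$ in all objectives at once, leaving only a constant number of edges missing.

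*Keywords:* multicriteria optimization, approximate Pareto curve, survivable network design, Steiner tree

## 1. Introduction

A network is rarely judged by a single cost function. Its edges consume several resources, their prices depend on a scenario, or several parties pay for them. Since the problems are NP-hard already for one objective, one looks for an approximate Pareto curve: a small set of networks that matches every feasible network, up to a given factor, in all objectives simultaneously.

The standard general tool is to apply a unicriterion algorithm to weighted sums of the objectives. Halffmann, Ruzika, Thielen, and Willems [1] develop this method for two objectives, with APX-complete problems such as the Steiner tree problem as a main motivation. A weighted sum cannot distinguish a balanced solution from one whose cost is concentrated in one objective, so the method loses a factor of $k$ for $k$ objectives. This raises the question whether the multicriteria problems are really that much harder to approximate. We show that, for a large class of network design problems, they are not.

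### 1.1. Previous Work

Papadimitriou and Yannakakis [2] reduce the computation of approximate Pareto curves to a problem with a budget on each objective. Approximation schemes are known for a few polynomially solvable problems, including shortest paths [3] and spanning trees [2].

The use of weighted sums for bicriteria network design goes back to Marathe et al. [4]. Halffmann et al. [1] obtain the guarantee $(\alpha(1+2\epsilon),\alpha(1+2/\epsilon))$ for general bicriteria minimization problems. For $k$ objectives, the factor $k\alpha+\epsilon$ follows from Glaßer et al. [5] and Bazgan et al. [6]. The latter also show that optimal solutions of weighted sum problems cannot beat the factor $k$. The loss can be avoided if a linear program can be rounded without looking at the costs, as for vertex cover [7], or if budgets create only a few fractional variables, as for matroids [8].

For survivable network design, Jain [9] gives a $2$-approximation for one objective. Stamoulis [10] and Laddha, Singh, and Vempala [11] extend his iterative rounding to several objectives with guarantees linear in $k$. The factor in [11] is $k$ for $k\ge2$, and it equals the integrality gap. Indeed, take $k$ disjoint $s$-$t$-paths, where path $i$ costs $1$ in objective $i$ and nothing in the others. A fractional solution pays only $1/k$ in each objective. The paths may be arbitrarily long, so guessing the expensive edges does not help.

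Taziki and Vakilian [12] recently obtained a randomized $O(\log r\log k)$-approximation for the special case of $r$-edge-connected spanning subgraphs. They allow $k$ to be part of the input. In that setting, no constant factor is possible even for shortest paths unless NP has quasi-polynomial algorithms [13].

For unicriterion Steiner trees, the factor $\ln4+\epsilon$ is due to Byrka et al. [14]; see also [15, 16]. Recent preprints improve on it [17, 18], and the factor $2$ has been beaten for Steiner forests [19]. For requirements up to $r\ge2$, we know of no factor below $2$ even for one objective.

### 1.2. Our Contribution

For every fixed number of objectives, we compute approximate Pareto curves in deterministic polynomial time with the following guarantees:

- $2+\epsilon$ for survivable network design with requirements bounded by any constant. This is our main result.
- $\ln4+\epsilon$ for the Steiner tree problem.
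- $3+\epsilon$ for all constrained forest problems of Goemans and Williamson [20].

The first result improves on [11] for every $k\ge3$, and the second already for $k=2$.

Our starting point is that weighted sums lose almost nothing on a sequence of cheap subproblems, because the weights can react to the imbalance accumulated so far. This is Blackwell's approachability argument [21]. The difficulty is to create such subproblems. We show that, whenever iterative rounding with budgets gets stuck, the fractional solution has a tree structure of constant width. The proof applies the fractional token argument of [22] from an arbitrary root. A constant number of cost-free *virtual edges* then suffices to cut the instance into independent cheap pieces.

Next we remove the virtual edges. Each of them either has a cheap replacement or exposes a cut in which the unknown solution has so few edges that they can be guessed. A dichotomy of this kind is used by Traub, Vygen, and Zenklusen [23] for the path TSP. To decouple the two sides of such a cut, we reroute the demands crossing it through a constant number of vertices and use mimicking networks as in [24].

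For Steiner trees, we use the witness trees of [14] and the local moves of Traub and Zenklusen [16]. Their potential differs from the cost, so balancing it does not balance the objectives. We replace it by a time-dependent potential that equals the cost in the last step.

Section 2 contains the definitions. Sections 3 and 4 prove the main result for given budgets, and Section 5 treats Steiner trees. Section 6 passes to Pareto curves, Section 7 collects applications, and Section 8 states what remains open.

## 2. Problem Definition

Throughout, $k$, $r$, and $0<\epsilon\le1$ are constants, and the exponents of running times may depend on them. Vectors are compared componentwise. We write $\mathbf 1$ for the all-ones vector, $|a|$ for the $1$-norm, and $\|a\|$ for the Euclidean norm.

An instance has an undirected multigraph $G=(V,E)$ with costs $c:E\to\mathbb Q_{\ge0}^k$, which we extend linearly to edge sets and to vectors in $\mathbb R^E$. For a vertex set $S$, we let $\delta(S)$ be its cut. For a multiset $X$ of edges, $d_X(S)$ is the number of its edges in $\delta(S)$, and $X[S]$ consists of its edges inside $S$.

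**Definition 1.** A *demand* $(s,t,j)$ asks for $j$ edge-disjoint $s$-$t$-paths. In the *survivable network design problem*, we are given a set $\mathcal D$ of demands with $1\le j\le r$. A set $F\subseteq E$ is feasible if it satisfies all of them.

Each edge may be used once. The variant that allows copies is obtained by adding parallel edges.

**Definition 2.** A set of feasible solutions is an *$\alpha$-approximate Pareto curve* if, for every feasible $H$, it contains some $F$ with $c(F)\le\alpha\, c(H)$. An *$\alpha$-approximation algorithm for the budget-constrained problem* receives $B\in\mathbb Q^k_{>0}$. It returns a feasible $F$ with $c(F)\le\alpha B$ whenever some feasible $H$ satisfies $c(H)\le B$.

For the budget-constrained problem, we scale the objectives so that $B=\mathbf 1$ and fix such a solution $H$. The *length* of an edge is $\ell(e):=|c(e)|$, so $\ell(H)\le k$. We put $L:=2k$.

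To *guess* an object means to try polynomially many candidates for it. Our algorithms make a constant number of guesses and check feasibility and cost at the end. Hence, we only need to analyze the run in which all guesses are correct.

**Definition 3.** A *requirement function* on $V$ is a function $f:2^V\to\mathbb Z$ with $f(\emptyset)=0$ and $f(S)=f(V\setminus S)$ that is weakly supermodular:
$$f(S)+f(T)\le\max\{f(S\cap T)+f(S\cup T),\ f(S\setminus T)+f(T\setminus S)\}.$$
A nonnegative vector $y$ on vertex pairs *covers* $f$ if $y(\delta(S))\ge f(S)$ for all $S$, and $S$ is *tight* if equality holds. A *fractional cover* is a vector $x\in[0,1]^E$ that covers $f$.

Edge multisets are identified with their incidence vectors. We assume that $f$ can be evaluated and that an oracle finds a violated set for every $y$ that does not cover $f$. By Menger's theorem, satisfying $\mathcal D$ means covering the function whose value at $S$ is the largest $j$ of a demand separated by $S$, or $0$ if there is none. We use the following facts from Jain [9].

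- **(J1)** The function defined by a set of demands is a requirement function. If $f$ is a requirement function, then so is $f-d_X$ for every multiset $X$.
- **(J2)** For scalar costs $c'\ge0$, one can find in polynomial time a cover $F\subseteq E$ with $c'(F)\le2c'(x)$ for every fractional cover $x$, provided that one exists.
- **(J3)** Let $x$ be a fractional cover, and consider the incidence vectors of cuts on its support. Suppose we are given a laminar family $\mathcal L$ of tight sets and a tight set whose vector is not spanned by those of $\mathcal L$. Then uncrossing yields, in polynomial time, such a tight set that also keeps $\mathcal L$ laminar.

## 3. A General Rounding Method

### 3.1. Weighted Sums on Cheap Subproblems

For vectors $d_1,d_2,\dots$, let $D_t:=d_1+\dots+d_t$ with $D_0=0$. Let $D_t^+$ be the componentwise positive part and $\rho_t:=\|D_t^+\|$. Since $D_t\le D_{t-1}^++d_t$, we have
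$$\rho_t^2\le\rho_{t-1}^2+2D_{t-1}^+\cdot d_t+\|d_t\|^2.\tag{1}$$

**Proposition 1.** *Let $0<\sigma\le\frac12$ and $\Lambda>0$. Let $a_1,\dots,a_N\ge0$ be vectors with $\sum_t|a_t|\le\Lambda$ and $|a_t|\le\sigma^4\Lambda$. Suppose that, in step $t$, we choose positive weights $\lambda_t$ and receive a vector $v_t\ge0$ with $\lambda_t\cdot v_t\le\lambda_t\cdot a_t$. With $d_t:=v_t-a_t$, the choice $\lambda_t:=D_{t-1}^++\sigma^2\Lambda\mathbf 1$ ensures*
$$\textstyle\sum_t v_t\le\sum_t a_t+2\sigma\Lambda\mathbf 1 .$$

*Proof.* Put $\tau:=\sigma^2\Lambda$. We show by induction that $\rho_t^2\le3\tau(|a_1|+\dots+|a_t|)$, which implies $\rho_t\le2\sigma\Lambda$. The assumption on $v_t$ gives
$$D_{t-1}^+\cdot d_t\le\tau(|a_t|-|v_t|)\qquad\text{and}\qquad\tau|v_t|\le(\rho_{t-1}+\tau)|a_t|.$$
By the second inequality and the induction hypothesis, $|v_t|\le(2/\sigma+1)\sigma^4\Lambda\le2\tau$. Thus, $\|d_t\|^2\le|v_t|^2+|a_t|^2\le2\tau|v_t|+\tau|a_t|$. Now (1) and the first inequality yield $\rho_t^2\le\rho_{t-1}^2+3\tau|a_t|$. ∎

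### 3.2. Extreme Points with Budgets

Fix a rational $0<\sigma\le\frac14$ and put $w:=\lceil k/(2\sigma)\rceil$.

A laminar family $\mathcal L$ of proper subsets of $V$ defines a tree on the nodes $\mathcal L\cup\{V\}$, in which each set of $\mathcal L$ is joined to its parent. Map each vertex to the smallest node containing it. Each edge $e$ then defines a *path* between the images of its ends. This path uses the tree edge above $S$ exactly if $e\in\delta(S)$.

**Proposition 2.** *Let $0<x_e\le\frac12-\sigma$ for all $e\in E$. Let $\mathcal L$ be a laminar family with $|\mathcal L|\ge|E|-k$ whose cut vectors are linearly independent and whose values $x(\delta(S))$ are integers. Then every node of the tree lies on the paths of at most $w$ edges.*

*Proof.* Root the tree at the node in question. Each edge $e$ distributes one token: it gives $x_e$ to each end of its path and $1-2x_e$ to the *top* of the path, which is the node closest to the root.

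Consider a node $\nu$ other than the root. Let $\delta_0$ be the cut of the tree edge from $\nu$ towards the root, and let $\delta_1,\dots,\delta_p$ be the cuts of its other tree edges. A path that uses the former tree edge gives $x_e$ to $\nu$ if it ends there, and nothing otherwise. A path with top $\nu$ that uses $i\in\{0,1,2\}$ tree edges at $\nu$ gives $1-ix_e$. Hence, $\nu$ receives
$$\#\{\text{paths with top }\nu\}+x(\delta_0)-x(\delta_1)-\dots-x(\delta_p),$$
which is an integer. If it were zero, no path would have an end or its top at $\nu$. The vector of $\delta_0$ would then be the sum of those of $\delta_1,\dots,\delta_p$, contradicting independence.

So each of the $|\mathcal L|$ nodes other than the root receives at least one token, and the root receives at most $k$. Every path through the root gives it at least $1-2x_e\ge2\sigma$. ∎

The next lemma splits a covering problem along a cut without remaining requirement.

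**Lemma 3.** *Let $g$ be a requirement function on $W=S\mathbin{\dot\cup}S'$ with $g(S)=0$. Define $g_S(T):=\max\{g(T),g(S\setminus T)\}$ for $T\subseteq S$, and define $g_{S'}$ likewise. These are requirement functions on $S$ and $S'$. A vector $y\ge 0$ with $y(\delta(S))=0$ covers $g$ if and only if its restrictions cover $g_S$ and $g_{S'}$.*

*Proof.* Clearly, $g_S$ is symmetric and $g_S(\emptyset)=0$. For a symmetric function, complementing one of the two sets only swaps the two terms of the maximum in Definition 3. It therefore suffices to check weak supermodularity for two sets on which $g_S$ equals $g$, and there it follows from $g_S\ge g$.

Necessity in the last claim holds because $y(\delta(T))=y(\delta(S\setminus T))$ for $T\subseteq S$. For sufficiency, apply weak supermodularity to $S$ and any $T\subseteq W$. Both terms of the maximum give
$$g(T)=g(T)+g(S)\le g_S(T\cap S)+g_{S'}(T\cap S').\qquad∎$$

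The last inequality also provides an oracle for $g_S$: extend the given vector by a fixed cover of $g_{S'}$ and intersect a violated set with $S$.

### 3.3. The Rounding Algorithm

Let $f$ be a requirement function, and let $b>0$ be a vector such that some fractional cover has cost at most $b$. We maintain a set $F$ of bought edges, a multiset $R$ of *virtual edges*, and a collection of *pieces*. A virtual edge is any pair of vertices and has no cost. A piece $(W,g,x)$ consists of a vertex set, a requirement function on it, and a fractional cover. Its *mass* is $\ell(x)$, and it is *light* if its mass is at most $\sigma^4|b|$.

We start with one piece $(V,f,x)$ with $c(x)\le b$. Whenever we buy an edge or add a virtual edge in a piece, we subtract its cut function from $g$. A piece that is not light is processed in two steps.

**Step 1: rounding.** Replace $x$ by an extreme point of the polytope of fractional covers of $g$ that cost at most $c(x)$ and vanish outside the support of $x$. Buy each edge with $x_e>\frac12-\sigma$ and set its value to zero. Repeat this until the extreme point has no such edge. If the piece is now light, stop.

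Otherwise, let $E'$ be the support of $x$. We construct a laminar family $\mathcal L$ of tight sets as in Proposition 2. As long as $|\mathcal L|<|E'|-k$, there is a vector $z\ne0$ on $E'$ with $c(z)=0$ and $z(\delta(S))=0$ for all $S\in\mathcal L$. Since $x$ is extreme, one of $x\pm\mu z$ violates a cut constraint for small $\mu>0$. For sufficiently small $\mu$ of polynomial encoding length, the violated set is tight for $x$. Its cut vector is not orthogonal to $z$, so (J3) enlarges $\mathcal L$.

**Step 2: splitting.** Let $M:=\ell(x)$. If some edge has mass $\ell(e)x_e\ge M/(2w)$, replace it by a virtual edge and pass the piece on for further processing.

Otherwise, charge the mass of each edge to one end of its path. Choose a node $\nu$ of the tree such that every branch at $\nu$ is charged at most $M/2$. By Proposition 2, the paths through $\nu$ have mass at most $M/2$. Moreover, $\nu$ has at most $2w$ branches, since every tree edge is used by a path. So there is a branch such that the paths lying entirely in it have mass between $M/(4w)$ and $M/2$. The set $S$ of vertices mapped to this branch is tight, and at most $w$ edges of $E'$ cross it.

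Pick $a\in S$ and $a'\in W\setminus S$. For each crossing edge $uv\in E'$ with $u\in S$, add the virtual edges $ua$ and $va'$ and set $x_{uv}$ to zero. Add $g(S)\le w$ virtual copies of $aa'$. The removed values sum to $g(S)$ and can be routed along the walks $u,a,a',v$, so $x$ covers the updated function $g$. Now $g(S)=x(\delta(S))=0$, and Lemma 3 splits the piece in two.

**Analysis.** Step 2 adds at most $3w$ virtual edges, and each resulting piece has mass at most $(1-\frac1{4w})M$. All pieces are therefore light after $\lceil16w\ln(1/\sigma)\rceil$ generations. The total mass never increases, so at most $\sigma^{-4}$ pieces are processed per generation. Hence,
$$|R|\le q:=3w\sigma^{-4}\lceil16w\ln(1/\sigma)\rceil.$$
Let $x_1,\dots,x_N$ be the fractional covers of the final pieces. Both steps preserve the inequality
$$(\tfrac12-\sigma)\,c(F)+\textstyle\sum_tc(x_t)\le b.$$

Finally, we cover the light pieces one after another by (J2), using the support of $x_t$ with costs $\lambda_t\cdot c(e)$. Proposition 1 applies with $a_t=2c(x_t)$ and $\Lambda=2|b|$, so these covers cost at most $2\sum_tc(x_t)+4\sigma|b|\mathbf 1$. By Lemma 3, they cover $f$ together with $F$ and $R$. Since $1/(\frac12-\sigma)\le2+8\sigma$, we arrive at our general rounding result.

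**Theorem 4.** *Let $f$ be a requirement function with a fractional cover of cost at most $b>0$. For fixed $0<\sigma\le\frac14$, one can find in polynomial time a set $F\subseteq E$ and a multiset $R$ of at most $q=O(k^2\sigma^{-6}\log(1/\sigma))$ virtual edges such that $F+R$ covers $f$ and*
$$c(F)\le2b+12\sigma|b|\mathbf 1.$$

This theorem needs no bound on the requirements. In particular, $F$ alone meets arbitrarily large demands up to the additive constant $q$.

## 4. Removing the Virtual Edges

Because of the integrality gap, we now have to compare with the integral solution $H$.

### 4.1. Cheap Replacements and Moats

**Lemma 5.** *Let $f$ be a requirement function that is covered by $X+uv$. Let $E'$ be a set of further edges, and let $\gamma>0$. In polynomial time, one can find one of the following:*

1. *a set $P\subseteq E'$ with $\ell(P)\le\gamma$ such that $X+P$ covers $f$;*
2. *a map $\pi$ from the vertices to $[0,\gamma]$ with $\pi(u)=0$ and $\pi(v)=\gamma$, such that $|\pi(a)-\pi(a')|\le\ell(e)$ for all $e=aa'\in E'$, and every level set $S_\theta:=\{a:\pi(a)\le\theta\}$ with $0\le\theta<\gamma$ satisfies $d_X(S_\theta)<f(S_\theta)$.*

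We call such a map $\pi$ a *moat* of width $\gamma$.

*Proof.* Let $g:=f-d_X$, and let $\mathcal R$ be the family of sets $S\ni u$ with $g(S)>0$. Its members avoid $v$ and have $g(S)=1$. For $S,T\in\mathcal R$, the sets $S\setminus T$ and $T\setminus S$ do not separate $u$ from $v$, so $g$ is nonpositive on them. Weak supermodularity gives $S\cap T,\,S\cup T\in\mathcal R$.

Build a digraph containing both orientations of each edge of $E'$. Add a *free arc* of length zero from $a$ to $a'$ whenever every member of $\mathcal R$ containing $a$ also contains $a'$. This holds exactly if $X+ua+va'$ covers $f$, so it can be tested.

No free arc leaves a member of $\mathcal R$. Hence, if there is a $u$-$v$-path of length at most $\gamma$, its edges from $E'$ form a suitable set $P$.

Otherwise, let $\pi(a)$ be the distance from $u$ to $a$, truncated at $\gamma$. A vertex $a\in S_\theta$ has no free arc to $v$, so it lies in a member of $\mathcal R$. The smallest such member consists of heads of free arcs from $a$ and is thus contained in $S_\theta$. Therefore, $S_\theta$ is a union of members of $\mathcal R$ and belongs to $\mathcal R$. ∎

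A moat yields a sparse cut with substantial length on both sides.

**Lemma 6.** *Let $K$ be a set of edges inside $W$ with $\ell(K)\le L$, and let $\pi:W\to[0,\gamma]$. Call $e=aa'$ regular if $|\pi(a)-\pi(a')|\le\ell(e)$. Suppose that each $S_\theta$ with $0\le\theta<\gamma$ is crossed by at least one regular edge of $K$ and by fewer than $r$ irregular ones. Then some level set $S$ satisfies $d_K(S)\le r+3L/\gamma$, and each of $S$ and $W\setminus S$ meets edges of $K$ of total length at least $\gamma/3$.*

*Proof.* A regular edge $e$ crosses $S_\theta$ for an interval of values $\theta$ of length at most $\ell(e)$. By averaging, at most $3L/\gamma$ regular edges cross $S:=S_\theta$ for some $\theta\in[\gamma/3,2\gamma/3)$. The regular edges crossing a level in $[0,\gamma/3)$ have total length at least $\gamma/3$, and they meet $S$. The levels in $[2\gamma/3,\gamma)$ give the claim for $W\setminus S$. ∎

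To measure progress, define $\Psi_K(\mathcal P):=\sum_{W\in\mathcal P}\ell(K[W])^2$ for a partition $\mathcal P$ of $V$. We will use the following observation:

$(\ast)$ If a part $W$ is split into two sets, each meeting edges of $K[W]$ of total length at least $\beta$, then $\Psi_K$ drops by at least $\beta^2$.

Indeed, let $y$ and $y'$ be the lengths inside the two sets and $z$ the length between them. The drop is $(y+y'+z)^2-y^2-y'^2\ge(y+z)(y'+z)$.

**Lemma 7.** *Let $K\subseteq E$ with $\ell(K)\le L$, let $A\subseteq V$, and let $\gamma>0$. There is a set $Z\supseteq A$, with $|Z\setminus A|$ bounded in terms of $r$, $L$, and $\gamma$, with the following property. Every vertex $u\notin Z$ that has $j\le r$ edge-disjoint paths to $Z$ in $K$ has $j$ such paths of total length at most $r\gamma$.*

*Proof.* Start with $\mathcal P=\{V\}$. At all times, let $Z$ consist of $A$ and the ends of the edges of $K$ between different parts.

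Suppose that $u\in W\in\mathcal P$ and $j$ violate the property. Stopped at their first vertex in $Z$, the paths from $u$ lie in $K[W]$. Contract $Z\cap W$ to a vertex $v$ and put $X:=\emptyset$. For $i=1,\dots,j$, apply Lemma 5 to the single demand $(u,v,i)$ with $E'=K[W]\setminus X$, and add the returned set $P$ to $X$.

Some application must return a moat, since otherwise $X$ would contain the desired paths. Each of its level sets is crossed by fewer than $i$ edges of $X$ and by at least $i$ edges of $K[W]$. So Lemma 6 applies, and we split $W$ accordingly. This adds at most $2(r+3L/\gamma)$ vertices to $Z$. By $(\ast)$, it happens at most $9L^2/\gamma^2$ times. ∎

### 4.2. Decoupling the Parts of a Partition

Even if few edges run between the parts of a partition, many demands may do so. We cannot afford to guess for each of them which edges it uses. The next proposition removes this obstacle.

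Let $\kappa_K(u,v)$ be the maximum number of edge-disjoint $u$-$v$-paths in $K$, with $\kappa_K(u,u)=\infty$. The relation $\kappa_K(u,v)\ge j$ is an equivalence relation, and we call its classes the *$j$-classes* of $K$.

**Proposition 8.** *Let $\mathcal P$ be a partition of $V$ and $C$ the set of edges of $G$ between its parts. Suppose that $|\mathcal P|$ and $|C|$ are bounded by constants, and fix $0<\beta\le1$. We can guess a vertex set $A$ of constant size and a set $\mathcal D'$ of demands of value at most $r$ such that:*

1. *each demand of $\mathcal D'$ has both ends in one part or both ends in $A$;*
2. *every edge set satisfying $\mathcal D'$ satisfies $\mathcal D$;*
3. *some set $H^+$ with $H\subseteq H^+\subseteq E$ and $\ell(H^+\setminus H)\le\beta$ satisfies $\mathcal D'$.*

*Proof.* **Few classes are split.** We claim that, for each $j$, at most $4|C|$ of the $j$-classes of $H$ meet more than one part. Contract all edges of weight at least $j$ in a Gomory–Hu tree of $H$. The nodes of the resulting tree are the $j$-classes, and each of its edges defines a cut with fewer than $j$ edges of $H$. Mark the at most $2|C|$ nodes that contain an end of an edge of $C$.

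Suppose an unmarked class contains vertices $s$ and $t$ from different parts. Each of $j$ edge-disjoint $s$-$t$-paths uses an edge of $C$. It thus visits a branch containing a marked node and crosses the cut of this branch twice. Since $2j>2(j-1)$, at least three branches at the class contain marked nodes. A tree has at most as many such nodes as marked nodes, which proves the claim.

For each $j\le r$ and each $j$-class of $H$ meeting several parts, put into $A$ one *representative* from each part that the class meets. If $A=\emptyset$, we take $\mathcal D'=\mathcal D$ and are done.

**Merging classes that are close.** Put $\gamma:=\beta/(r|A|^2)$ and $H^+:=H$. As long as some value $\kappa_{H^+}(a,a')<r$ with $a,a'\in A$ can be increased by adding edges of total length at most $\gamma$, add them. This happens at most $r|A|^2$ times, so $\ell(H^+\setminus H)\le\beta$. From now on, write $\kappa:=\kappa_{H^+}$.

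**Distinguishing the other classes.** Let $Z\supseteq A$ be the set given by Lemma 7 for $H^+$ with parameter $\gamma/(2r)$. Consider $a,a'\in A$ with $i:=\kappa(a,a')<r$. Apply Lemma 5 to the demand $(a,a',i+1)$ with $X=H^+$ and $E'=E\setminus H^+$. By the construction of $H^+$, we obtain a moat $\pi$ of width $\gamma$ with $\pi(a)=0$. Each of its level sets is crossed by at most $i$ edges of $H^+$.

Let $Z_{aa'}$ consist of the vertices of $S_0$ that belong to $Z$ or are ends of edges of $H^+$ leaving $S_0$. This set has constant size. Let $U_{aa'}$ consist of $Z_{aa'}$ and all vertices that have $i+1$ edge-disjoint paths to $Z_{aa'}$ in $G$ of total length at most $\gamma/2$. Then every vertex $u$ satisfies
$$\kappa(u,a)>i\ \Rightarrow\ u\in U_{aa'},\qquad\kappa(u,a')>i\ \Rightarrow\ u\notin U_{aa'}.\tag{2}$$
In the first case, $u\in S_0$. Unless $u\in Z_{aa'}$, Lemma 7 gives $i+1$ paths from $u$ to $Z$ in $H^+$ of total length at most $\gamma/2$, and each of them meets $Z_{aa'}$. In the second case, $\pi(u)=\gamma$. Any $i+1$ edge-disjoint paths from $u$ to $S_0$ cross every level set with some edge outside $H^+$, so their total length is at least $\gamma$.

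**The new demands.** We guess $A$, the values $\min\{\kappa(a,a'),r\}$, and the sets $Z_{aa'}$. The sets $U_{aa'}$ can then be computed by minimum cost flows.

Let $(s,t,j)\in\mathcal D$ have its ends in different parts. For $u\in\{s,t\}$, choose $a_u\in A$ in the part of $u$ such that $u\in U_{a_ua'}$ for all $a'\in A$ with $\kappa(a_u,a')<j$. Let $a^*$ be the representative of the $j$-class of $u$ in this part. By the first implication in (2), $a^*$ is a valid choice. By the second, every valid choice has $\kappa(a_u,a^*)\ge j$, and hence $\kappa(u,a_u)\ge j$.

Replace the demand by $(s,a_s,j)$, $(a_s,a_t,j)$, and $(a_t,t,j)$. Property 1 is clear, and the other two follow from transitivity. ∎

We also need a short description of what the unknown solution does inside a part. A *gadget* on a set $T$ is a multigraph whose vertex set contains $T$, together with demands of value at most $r$ between its vertices. Two gadgets on $T$ are *glued* by identifying their copies of $T$. Gadgets $\Gamma$ and $\Gamma'$ are *equivalent* if, for every gadget $\Theta$, all demands hold after gluing $\Theta$ to $\Gamma$ exactly when they all hold after gluing $\Theta$ to $\Gamma'$. The following lemma is the construction of [24] with demands added.

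**Lemma 9.** *Every gadget on $T$ is equivalent to one whose size is bounded in terms of $|T|$ and $r$.*

*Proof.* Let $f_\Gamma$ be the requirement function of the demands of $\Gamma$. For $Y\subseteq T$ and $0\le j\le r$, put
$$\mu(Y,j):=\min\{d_\Gamma(U):U\cap T=Y,\ f_\Gamma(U)\ge j\},$$
where $\min\emptyset=\infty$. By Menger's theorem, all demands hold after gluing exactly if
$$d_\Theta(U')+\mu(U'\cap T,j)\ge\max\{j,f_\Theta(U')\}$$
for all vertex sets $U'$ of $\Theta$ and all $j$. So $\mu$ determines the equivalence class.

Fix a minimizer for each finite value of $\mu$. Identify vertices outside $T$ that belong to the same minimizers, and delete loops and trivial or repeated demands. This creates no new cuts and preserves the minimizers, so $\mu$ is unchanged. At most $|T|+2^{(r+1)2^{|T|}}$ vertices remain. Finally, keeping at most $r$ parallel copies of each edge preserves equivalence. ∎

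### 4.3. The Algorithm

Put $\sigma:=\epsilon/(37k)$, take $q$ from Theorem 4, and put $\gamma:=\sigma^5/q$. The algorithm works in rounds. A round starts with a partition $\mathcal P=\{W_1,\dots,W_m\}$ and the set $C$ of edges of $H$ between its parts. Initially, $\mathcal P=\{V\}$. Each round either finds a solution or refines $\mathcal P$. It is essential that $\gamma$ does not depend on $m$.

**Preparing a round.** Delete all edges between different parts except those of $C$. Apply Proposition 8 with $\beta:=\gamma/6$ to obtain $A$, $\mathcal D'$, and the unknown set $H^+$.

Let $T_i$ consist of the vertices of $W_i$ that belong to $A$ or are ends of edges of $C$. The graph $(W_i,H^+[W_i])$, with the demands of $\mathcal D'$ inside $W_i$, is a gadget on $T_i$. Guess an equivalent gadget $\Gamma_i$ of constant size. Also guess a positive vector $b_i$ of multiples of $\sigma/m$ with
$$c(H^+[W_i])\le b_i\le c(H^+[W_i])+(\sigma/m)\mathbf 1.$$
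Since $\beta\le\sigma$, we have
$$c(C)+\textstyle\sum_ib_i\le(1+2\sigma)\mathbf 1\qquad\text{and}\qquad\sum_i|b_i|\le L.\tag{3}$$
Call $W_i$ *light* if $|b_i|\le\sigma^4L$, and *heavy* otherwise. At most $\sigma^{-4}$ parts are heavy.

**The subproblems.** We choose sets $F_i\subseteq E[W_i]$ for $i=1,\dots,m$ in this order. Let $N_i$ be the network formed by $C$, the graphs $(W_1,F_1),\dots,(W_{i-1},F_{i-1})$, the vertices of $W_i$, and the gadgets $\Gamma_{i+1},\dots,\Gamma_m$. Its demands are those of $\mathcal D'$, except that the demands inside each later part are replaced by those of its gadget. Let $f_i$ be their requirement function. We require $F_i$ to cover $g_i:=f_i-d_{N_i}$.

Whichever covers were chosen earlier, *$H^+[W_i]$ covers $g_i$*. For $i=1$, start from $H^+$ and exchange the later parts for their gadgets one at a time. For $i>1$, start from the feasible network $N_{i-1}+F_{i-1}$ and exchange $\Gamma_i$ for the gadget it represents. In particular, $g_i$ has a cover of cost at most $b_i$.

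For a light part, we compute $F_i$ by (J2). The weights are chosen by Proposition 1, applied to the sequence of light parts with the vectors $2b_i$ and $\Lambda=2L$.

For a heavy part, we apply Theorem 4 to $g_i$ and $b_i$. We then remove the virtual edges one at a time by Lemma 5, applied to $f_i$ and $\gamma$. Here, $X$ consists of $N_i$, the edges bought in $W_i$ so far, and the other remaining virtual edges. The set $E'$ consists of the unbought edges of $E[W_i]$. If the lemma returns a set $P$, we buy it. If it returns a moat, the round ends.

**Case 1: no moat occurs.** Since $F_m$ covers $g_m$, the set $F:=C\cup F_1\cup\dots\cup F_m$ satisfies $\mathcal D'$ and hence $\mathcal D$. In each objective, its cost exceeds that of $c(C)+2\sum_ib_i$ by at most

- $4\sigma L$ for the light parts,
- $12\sigma L$ for the rounding in the heavy parts, and
- $\sigma^{-4}q\gamma=\sigma$ for the replacements.

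By (3), we obtain $c(F)\le(2+5\sigma+32k\sigma)\mathbf 1\le(2+\epsilon)\mathbf 1$.

**Case 2: a moat occurs for $W_i$.** Each level set satisfies $d_X(S_\theta)<f_i(S_\theta)\le r$, while $N_i+H^+[W_i]$ covers $f_i$. So it is crossed by at least one unbought edge of $H^+[W_i]$ and by fewer than $r$ bought ones. Unbought edges are regular. Thus, Lemma 6 applies to $H^+[W_i]$ and the restriction of the moat to $W_i$.

It yields a level set $S\subseteq W_i$ crossed by at most $r+3L/\gamma$ edges of $H[W_i]$. Both sides meet edges of $H[W_i]$ of total length at least $\gamma/3-\beta=\gamma/6$. We guess $S$ among the at most $|V|$ level sets, guess the edges of $H[W_i]$ crossing it, and split $W_i$. All other work of the round is discarded, including $H^+$.

By $(\ast)$, Case 2 decreases $\Psi_H(\mathcal P)$ by at least $\gamma^2/36$. Initially, $\Psi_H\le k^2$, so Case 2 occurs at most $36k^2/\gamma^2$ times. Consequently, $|\mathcal P|$, $|C|$, and the number of guesses are bounded by constants. We abort any run that exceeds this number of refinements or meets an infeasible subproblem. We have established our main result.

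**Theorem 10.** *For fixed $k$, $r$, and $\epsilon>0$, there is a deterministic polynomial-time $(2+\epsilon)$-approximation algorithm for the budget-constrained survivable network design problem with $k$ objectives and requirements at most $r$.*

## 5. An Improvement for Steiner Trees

Now the task is to connect a set $Q$ of at least two terminals. We may assume that $H$ is a tree whose leaves are terminals. Put $\sigma:=\epsilon/6$, and fix an integer $h$ with $k/\lfloor\log_2h\rfloor\le\sigma$.

### 5.1. Components and Moves

For every pair of vertices, compute a $(1+\sigma)$-approximate Pareto curve of paths between them [2, 3]. We call these paths *links*. A *component* is a tree whose edges are at most $2h$ links, together with between $2$ and $h$ designated terminals among its nodes. There are polynomially many components.

By Borchers and Du [25], $H$ has subtrees with at most $h$ designated terminals each, such that the designated sets form a connected hypergraph on $Q$ and the total length is at most $(1+1/\lfloor\log_2h\rfloor)\ell(H)$. We may assume that there are fewer than $|Q|$ subtrees and that all their leaves are designated.

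Every edge of $H$ separates two terminals and thus occurs in some subtree. The additional occurrences have length at most $\sigma$, so they cost at most $\sigma$ in every objective. Replace the paths between branching vertices and designated terminals by links. This gives components $K_1,\dots,K_n$ that connect $Q$ and cost at most $(1+\sigma)^2\mathbf 1$ in total.

Let $\eta>0$ be a constant to be chosen below. We guess the at most $L/\eta$ components $K_i$ of length above $\eta$, buy them, and make their links free. Let $b$ be $(1+\sigma)^2\mathbf 1$ minus the sum of their original costs. With the new costs,
$$\textstyle\sum_ic(K_i)\le b,\qquad|b|\le L,\qquad\ell(K_i)\le\eta\ \text{ for all }i.$$
From now on, we use only components of length at most $\eta$.

A *witness tree* of a component is a spanning tree on its designated terminals. One of its edges is a *witness* of a link $e$ if $e$ separates its ends in the component.

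**Lemma 11** (Byrka et al. [14])**.** *Each $K_i$ has a random witness tree such that, for all $j\ge1$, each link has at least $j$ witnesses with probability at most $2^{1-j}$.*

*Proof.* By adding dummy nodes and edges, view $K_i$ as a rooted binary tree whose leaves are its designated terminals. Each inner node marks one of its two child edges, uniformly and independently. The marked edges partition the nodes into paths containing one leaf each. Contracting these paths gives the witness tree.

An unmarked edge has one witness. A marked edge has at most $1+g$ witnesses, where $g$ is the number of consecutive marked edges starting with it and going upwards. The event $g\ge j-1$ has probability at most $2^{1-j}$. ∎

We maintain a spanning tree $Y$ on $Q$ consisting of witness edges of inserted components. Each insertion creates fresh copies of links and witness edges. Let $j(e)$ be the number of witnesses of the link $e$ in $Y$. The links with $j(e)\ge1$ always connect $Q$.

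Initially, $Y$ is a shortest spanning tree formed from components with two designated terminals. Using each $K_i$ up to $h-1$ times shows that their total length is at most $hL$.

A *move* either does nothing, or inserts a component with a witness tree and deletes old edges so that $Y$ remains a spanning tree. Fewer than $h$ edges are deleted, so there are polynomially many moves.

### 5.2. A Time-Dependent Potential

Choose an integer $p$ with $hLe^{-p}\le\sigma$. Put $m:=|Q|+h+\lceil L/\eta\rceil$ and $N:=pm$.

Let $\varphi_s(j)$ be the probability that $s$ independent uniform draws from $\{1,\dots,m\}$ miss at least one of $1,\dots,j$. Then $\varphi_s(0)=0$, and $\varphi_0(j)=1$ for $j\ge1$. The increment $\Delta_s(j):=\varphi_s(j)-\varphi_s(j-1)$ is the probability of missing $j$ but none of $1,\dots,j-1$. It is nonnegative and nonincreasing in $j$. Conditioning on the first draw and computing the expected waiting time give
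$$\varphi_{s+1}(j)=\varphi_s(j)-\frac jm\Delta_s(j),\qquad\sum_{s\ge0}\Delta_s(j)=\frac mj.\tag{4}$$

Put $\psi_s:=\sum_{j=1}^h2^{1-j}\Delta_s(j)\le1$. Under the distribution of Lemma 11, the expectation of $\varphi_s(j(e))$ for a newly inserted link is at most $\psi_s$. By (4),
$$\sum_{s\ge0}\psi_s\le m\sum_{j\ge1}\frac{2^{1-j}}j=m\ln4.\tag{5}$$

We perform $N$ moves. The potential after move $t$ is the vector
$$\Phi_t:=\sum_ec(e)\,\varphi_{N-t}(j(e)).$$
We have $|\Phi_0|\le hL(1-1/m)^N\le\sigma$, and $\Phi_N$ is the cost of the links with $j(e)\ge1$. Let $\ell_t$ be the length of the component inserted in move $t$, or zero if there is none. Define
$$d_t:=\Big(\Phi_t-\Phi_{t-1}-\frac{\psi_{N-t}}m\,b,\ \ \ell_t-\frac Lm\Big)\in\mathbb R^{k+1}.$$

**Proposition 12.** *In every state and for all weights $(\lambda,\lambda_0)\ge0$, some move satisfies $(\lambda,\lambda_0)\cdot d_t\le0$.*

*Proof.* Let $s:=N-t$. Give each $y\in Y$ the weight
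$$\omega(y):=\sum_{e\text{ witnessed by }y}(\lambda\cdot c(e))\,\Delta_s(j(e)).$$
By (4), passing from $\varphi_{s+1}$ to $\varphi_s$ increases $\lambda\cdot\Phi$ by exactly $\omega(Y)/m$. Since $\Delta_s$ is nonincreasing, deleting a set $Y'\subseteq Y$ afterwards decreases $\lambda\cdot\Phi$ by at least $\omega(Y')$.

Identify the designated terminals of $K_i$ in $Y$, and let $Y_i$ be the complement of a minimum weight spanning tree of the resulting graph. Inserting $K_i$ with any witness tree and deleting $Y_i$ is a move.

We use the well-known inequality $\sum_i\omega(Y_i)\ge\omega(Y)$. To verify it, fix $\theta\ge0$. Suppose that the edges of $Y$ of weight at most $\theta$ divide $Q$ into $z$ connected sets, of which $z_i$ contain designated terminals of $K_i$. Then $Y$ has $z-1$ edges of weight above $\theta$, and $Y_i$ has $z_i-1$. Since the $K_i$ connect $Q$, we have $\sum_i(z_i-1)\ge z-1$. Integrating over $\theta$ gives the inequality.

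Now choose each $K_i$ with probability $1/m$, insert it with its random witness tree, and delete $Y_i$. With the remaining probability, do nothing. In expectation, the deletion cancels the increase $\omega(Y)/m$, the insertion adds at most $\psi_s\,\lambda\cdot b/m$, and $\ell_t$ is at most $L/m$. So $(\lambda,\lambda_0)\cdot d_t$ has nonpositive expectation. ∎

In step $t$, the algorithm finds by enumeration a move with $D_{t-1}^+\cdot d_t\le0$. By (1),
$$\rho_N^2\le\max_t|d_t|\cdot\sum_t|d_t|.\tag{6}$$

We first bound $|d_t|$. The links with $j(e)\ge1$ belong to fewer than $m$ components, and $0\le\varphi_s-\varphi_{s+1}\le1/m$ by (4) and concavity. So advancing the time changes $\Phi$ by at most $\eta$ in the $1$-norm. The deletion changes it by at most $h\eta$, and the insertion by at most $\eta$. The term involving $b$ and the last coordinate contribute at most $\eta$ each. Thus, $|d_t|\le(h+4)\eta$.

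Next we bound the sum. The last coordinate of $D_N$ shows that $\sum_t\ell_t\le pL+\rho_N$. The coefficient of a link in $\Phi$ stays in $[0,1]$ and decreases at most $h$ times, so its total variation is at most $2h+1$. Hence,
$$\sum_t|d_t|\le(2h+2)(hL+pL+\rho_N)+2pL\le\xi(1+\rho_N)$$
for a constant $\xi$ that depends only on $h$, $L$, and $p$.

Choose $\eta:=\sigma^2/(2(h+4)\xi)$. Then (6) gives $\rho_N^2\le\sigma^2(1+\rho_N)/2$, which implies $\rho_N\le\sigma$. With (5), we obtain $\Phi_N\le(\ln4)\,b+2\sigma\mathbf 1$. Including the guessed components, each objective has value at most $(1+\sigma)^2\ln4+2\sigma\le\ln4+\epsilon$. This gives the result for Steiner trees.

**Theorem 13.** *For fixed $k$ and $\epsilon>0$, there is a deterministic polynomial-time $(\ln4+\epsilon)$-approximation algorithm for the budget-constrained Steiner tree problem with $k$ objectives.*

## 6. Obtaining an Approximate Pareto Curve

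We use the standard grid argument of [2, 5]. Suppose we have an $\alpha$-approximation algorithm for the budget-constrained problem, and discard objectives that are identically zero. Let $\mathrm{LB}(i)$ be the smallest positive edge cost in objective $i$, and let $\mathrm{UB}(i):=c_i(E)$.

Let $B_i$ range over the numbers $\mathrm{LB}(i)(1+\epsilon)^j\le(1+\epsilon)\mathrm{UB}(i)$ with integers $j\ge0$, and over the additional value $\mathrm{LB}(i)/(2\alpha)$. We run the algorithm for each of the polynomially many vectors $B$.

For a feasible $H$, choose $B_i$ with $c_i(H)\le B_i\le(1+\epsilon)c_i(H)$ if $c_i(H)>0$. If $c_i(H)=0$, choose the additional value, which forces the output to have cost zero in objective $i$. The output for this $B$ costs at most $\alpha(1+\epsilon)c(H)$. Rescaling $\epsilon$ yields the following theorem.

**Theorem 14.** *Fix $k$, $r$, and $\epsilon>0$. In deterministic polynomial time, one can compute a $(2+\epsilon)$-approximate Pareto curve for $k$-criteria survivable network design with requirements at most $r$, and a $(\ln4+\epsilon)$-approximate Pareto curve for the $k$-criteria Steiner tree problem.*

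The best member of such a curve approximates any polynomially computable monotone norm of the cost vector within the same factor. This includes the min-max objective of [11, 12].

## 7. Applications

Theorem 4 also applies to requirements that are not given by pairs of vertices. A symmetric function $f:2^V\to\{0,1\}$ with $f(\emptyset)=0$ is *proper* if $f(S\cup T)\le\max\{f(S),f(T)\}$ for disjoint $S$ and $T$. Covering such functions gives the constrained forest problems of [20], such as point-to-point connection. Proper functions are requirement functions, and the oracle can be implemented by evaluating $f$ [9, 26].

**Corollary 15.** *For fixed $k$ and $\epsilon>0$, a $(3+\epsilon)$-approximate Pareto curve for covering a proper function can be computed in polynomial time.*

*Proof.* Apply Theorem 4 with $b=\mathbf 1$. Call a connected component $S$ of $(V,F)$ *active* if $f(S)=1$. Each active component is crossed by a virtual edge, so there are at most $2q$ of them.

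Group the active components by the connected component $U$ of $F\cup H$ containing them. The union of a group has value zero, because its complement is a disjoint union of $V\setminus U$ and inactive components, and $f(V\setminus U)=f(U)=0$.

After contracting $F$, the set $H$ contains a forest that connects each group and consists of at most $4q$ edge-disjoint paths. Guess their ends and, for each path, a $(1+\sigma)$-approximation from an approximate Pareto curve of paths. Add these to $F$. Every connected component of the result is a disjoint union of groups and inactive components, so the result covers $f$. It costs at most $(3+13k\sigma)\mathbf 1$, and Section 6 completes the proof. ∎

Table 1 compares our guarantees with the earlier ones.

| Problem | Previous guarantee | Our guarantee |
|---|---|---|
| Steiner tree | $k$ [11] | $\ln4+\epsilon$ |
| Steiner forest | $k$ [11] | $2+\epsilon$ |
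| $r$-edge-connected spanning subgraph | $k$ [11]; $O(\log r\log k)$, randomized [12] | $2+\epsilon$ |
| Survivable network design, requirements $\le r$ | $k$ [11] | $2+\epsilon$ |
| Constrained forest problems | $O(k)$ [5, 20] | $3+\epsilon$ |

*Table 1: Factors achieved simultaneously in all $k\ge2$ objectives, for fixed $k$ and $r$.*

## 8. Conclusion

For survivable network design with bounded requirements, any constant number of objectives can be approximated almost as well as Jain's algorithm approximates one. The same holds for Steiner trees and the algorithm of Byrka et al. Weighted sums remain the basic tool, and their loss disappears when they are applied to cheap parts of a solution in sequence.

Three questions remain open. First, Theorem 4 allows arbitrary requirements, but our removal of the virtual edges needs $r$ to be constant. Second, we do not match the recent unicriterion improvements for Steiner trees and forests [17, 18, 19]. Third, the exponents of our running times are very large, and we do not know whether they can be made independent of $\epsilon$.
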